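# Learning a Globally Near-Optimal Diffusion Policy via Q-Score Matching: Nearly Linear Depth Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion policies are often trained by moving the drift of each denoising step along the gradient of a critic. For a Gaussian policy, such local updates can stop far from the optimum. We show that depth removes this obstruction, and we determine the depth required up to logarithms. Our setting is a Gaussian denoising chain with bounded scores, in any discounted Markov decision process with bounded measurable rewards. The critic is the value of a partially denoised action. We prove that a Q-score matching loss, evaluated on the forward-noised actions of a competing policy, bounds the amount by which that policy is better. It follows that every first-order stationary policy with $\tilde O(\log N)$ denoising steps competes with best-of-$N$ sampling. If optimal actions are bounded and the optimal Q-function is Lipschitz in a $d$-dimensional action, then every stationary policy with $\tilde O(d)$ steps is $\varepsilon$-optimal among all policies. The depth is polylogarithmic in $1/\varepsilon$ and in the horizon. We also obtain a polynomial convergence rate and a reduction of policy optimization to least-squares regression. Conversely, with $o(d/\log d)$ steps, every polynomially bounded choice of noise schedule and score bounds admits a local maximum with constant suboptimality.

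## 1 Introduction

Diffusion models are now a common choice of actor in continuous control, and their success is usually attributed to their ability to represent multimodal distributions. This cannot be the whole explanation. Under mild conditions a Markov decision process (MDP) has a deterministic optimal policy, which a narrow Gaussian already approximates. The difficulty with a Gaussian actor is that local updates may never find that policy.

Psenka et al. (2024) proposed a local update designed for diffusion policies. In a continuous-time model, they argue that an optimal score must be aligned with the action gradient of its own Q-function. Their algorithm, *Q-score matching* (QSM), fits the score to a critic gradient at noised actions from a replay buffer. Their condition is a necessary one. They leave open whether it is sufficient, whether it survives time discretization, and how fast the updates converge.

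We answer these questions for samplers of finite depth $K$. Our main result has the form

$$J(\nu)-J(\Psi)\ \le\ \frac{\text{Q-score matching loss of }\Psi\text{ on the noised actions of }\nu}{1-\gamma}+\varepsilon .$$

Here $J$ is the return, $\Psi$ is any suitably bounded score, and $\nu$ is a competing policy. The depth needed is nearly linear in the logarithm of the density ratio of $\nu$ to a Gaussian, which is $\tilde O(d)$ for a slightly noised optimal policy. A lower bound shows that nearly linear depth is necessary. Thus one denoising step suffices to represent a good policy, while about $d$ steps are needed to exclude bad local optima.

The main obstacle is that discretization errors cannot simply be summed. If each step shifts its mean by at most $\theta$ noise standard deviations, the general second-order error bound is of order $K\theta^2$. But $K\theta^2/2$ also bounds the relative entropy that the sampler can accumulate, and locating an action requires relative entropy at least of order $d$. We show instead that, on average, the error of each step is a small multiple of the gain from alignment at that same step. The gain then absorbs the error.

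Section 2 sets up the model, and Section 3 identifies stationarity with alignment. Section 4 gives the main inequality and its consequences, and Section 5 gives the lower bound. Proofs are in the appendix.

### 1.1 Related work

#### 1.1.1 Diffusion models in reinforcement learning

**Training the denoising chain:** Black et al. (2023) and Ren et al. (2024) treat denoising steps as decisions, and Wang et al. (2022) differentiate through the chain. Critics of partially denoised actions appear in Selim et al. (2026) and Sohal et al. (2026). We use such a critic and claim no novelty for it.

**Guarantees for diffusion policies:** Vu et al. (2026) study the approximation and estimation errors of continuous-time diffusion policies. Jiao et al. (2026) bound the average performance of an actor fitted to exponentially tilted targets, including its discretization error. Han et al. (2025) prove convergence of discrete-time fine-tuning under smoothness and sufficiently strong KL regularization. To our knowledge, no earlier work determines the depth at which the unregularized return loses its bad stationary points.

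**Policy gradient:** We use the performance difference lemma of Kakade and Langford (2002). Our inequality is a form of gradient domination (Agarwal et al., 2021; Bhandari and Russo, 2024). Those arguments rely on a benign one-step improvement problem, which a Gaussian step need not have. Wasserstein policy gradient also follows action gradients. Its global analyses (Šiška and Zhang, 2026; Zhu et al., 2026) use entropy regularization and log-Sobolev inequalities. We need no such inequality for the learned or optimal policy.

#### 1.1.2 Stochastic optimal control and Gaussian analysis

In continuous time the generator is affine in the drift, so the one-step problem is benign. Zhou and Lu (2023), Sethi and Šiška (2025), and Bai et al. (2026) prove global convergence of gradient methods for continuous-time control. Hua et al. (2025) give an improvement theorem for a regularized, continuous-time QSM. Our subject is what remains true with finitely many steps.

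The main inequality parallels the bounds on sampling error by the score matching loss (Chen et al., 2023; Benton et al., 2024). Its proof uses the process of Föllmer (1985), hypercontractivity (Nelson, 1973), and the $L^1$ case of the Gaussian Bernstein–Markov inequality of Eskenazis and Ivanisvili (2020).

## 2 Problem formulation

### 2.1 Notation

1. $|\cdot|$ is the Euclidean norm, also for tensors. $\Pi$ is the projection onto the ball $\{|u|\le\theta\}$.
2. $\xi,\xi_k,z$ denote independent standard Gaussian vectors in $\mathbb R^d$, and $P_tf(x)=\mathbb E f(x+\sqrt t\,\xi)$.
3. $c,C$ denote positive absolute constants, which may change between occurrences. All functions and kernels are Borel.

### 2.2 Definitions

The MDP has a standard Borel state space, action space $\mathbb R^d$, reward $r(s,a)\in[0,1]$, and discount $\gamma\in[0,1)$. Its transition kernel and initial law are arbitrary. Any clipping or squashing of actions is regarded as part of the environment. Returns are normalized:

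$$J(\nu)=(1-\gamma)\,\mathbb E^\nu\sum_{i\ge0}\gamma^i r(s_i,a_i)\in[0,1].$$

We write $\mu^\nu$ for the normalized discounted state-action occupancy measure of a policy $\nu$.

Given noise levels $\sigma_0,\dots,\sigma_K>0$, a *score* $\Psi=(\Psi_1,\dots,\Psi_K)$ generates an action at state $s$ by

$$x_0=\sigma_0\xi_0,\qquad x_k=x_{k-1}+\sigma_k\big(\Psi_k(s,x_{k-1})+\xi_k\big),\qquad a=x_K. \tag{1}$$

The score is *admissible* if $|\Psi_k|\le\theta$ everywhere. A norm bound also appears in the theory of Psenka et al. Their drift increments of size at most $C/K$, with noise variance $1/K$, correspond to $\theta=C/\sqrt K$.

Let $Q_k(s,x)$ be the expected normalized return of $\Psi$ from state $s$, given $x_k=x$. Thus $Q_K$ is the usual Q-function, and the family $(Q_k)$ is the discrete counterpart of the Q-function of joint state-action dynamics. With $\bar Q_k(s,x)=\mathbb E\,Q_k(s,x+\sigma_k\xi)$, we have

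$$Q_{k-1}(s,x)=\bar Q_k\big(s,x+\sigma_k\Psi_k(s,x)\big). \tag{2}$$

The function $\bar Q_k$ is smooth in $x$. Define the *Q-score* and the *misalignment* by

$$G_k(s,x)=\sigma_k(\nabla\bar Q_k)\big(s,x+\sigma_k\Psi_k(s,x)\big),\qquad \ell_k=\theta|G_k|-\langle\Psi_k,G_k\rangle\ge0 .$$

The misalignment vanishes exactly when $G_k=0$ or $\Psi_k=\theta G_k/|G_k|$.

### 2.3 Time discretization

Fix a precision parameter $n\ge2$, and put $\tau=e^{-n}$ and $T=1+\tau$. Unless stated otherwise, we use the schedule

$$t_k=\frac{T}{1+\exp(3n-4nk/K)},\qquad \sigma_0^2=t_0,\qquad \sigma_k^2=t_k-t_{k-1}. \tag{3}$$

Then $t_K=1$, and the zero score produces a standard Gaussian action. The *forward noising* of an action $a$ to level $k$ is

$$x_k^a=t_ka+\sqrt{t_k(1-t_k)}\,z .$$

After division by $\sqrt{t_k}$, this is the usual variance-preserving noising. The *Q-score matching loss* on the data of a policy $\nu$ is

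$$\mathcal L_\nu(\Psi)=\sum_{k=1}^K\mathbb E_{(s,a)\sim\mu^\nu,\,z}\ \ell_k(s,x^a_{k-1}).$$

**Definition 2.1.** A policy $\nu$ is *$\kappa$-regular* if each $\nu(\cdot\mid s)$ has density $P_\tau f_s$ with respect to $\mathcal N(0,I)$, for some function $0\le f_s\le e^\kappa$.

A small amount of action noise is enough to make a policy regular.

**Proposition 2.2.** *Let $b$ be an action drawn from any policy.*

*(a) If $b$ has density at most $N$ with respect to $\mathcal N(0,I)$, then the policy $a=(b+\sqrt\tau z)/\sqrt{1+\tau}$ is $(\log N)$-regular.*

*(b) If $|b|\le R$ and $2\tau\le v\le\frac12$, then the policy $a=b+\sqrt v\,z$ is $\kappa$-regular with $\kappa=R^2+\frac d2\log\frac4v$.*

Part (a) covers every rule that selects one of $N$ standard Gaussian samples, including best-of-$N$ selection with the optimal Q-function. The proof is in Appendix A.1.

## 3 Policy gradient and alignment

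Call an admissible $\Psi$ *stationary* if, for every admissible $\Psi'$, the right derivative of $\eta\mapsto J(\Psi+\eta(\Psi'-\Psi))$ at zero is nonpositive. Every local maximum in the uniform norm is stationary.

The performance difference lemma, telescoped along the denoising chain, gives

$$J(\Psi')-J(\Psi)=\frac1{1-\gamma}\sum_{k=1}^K\mathbb E^{\Psi'}\Big[\bar Q_k(s,x_{k-1}+\sigma_k\Psi'_k)-\bar Q_k(s,x_{k-1}+\sigma_k\Psi_k)\Big]. \tag{4}$$

The critics here are those of $\Psi$. Under $\mathbb E^{\Psi'}$, the state follows the occupancy measure of $\Psi'$ and the chain is generated by $\Psi'$.

**Proposition 3.1.** *For any noise schedule, $\Psi$ is stationary if and only if $\sum_k\mathbb E^\Psi\ell_k(s,x_{k-1})=0$. In that case $\sum_k\mathbb E^{\Psi'}\ell_k(s,x_{k-1})=0$ for every score $\Psi'$. For the schedule (3), we then also have $\mathcal L_\nu(\Psi)=0$ for every regular $\nu$.*

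The proof is in Appendix A.1. Stationarity is a property of $J$. Our conclusions about it therefore apply whether gradients are computed by score matching, likelihood ratios, or differentiation through the sampler.

## 4 Global optimality via matching the score to the Q-function

### 4.1 The loss bounds the suboptimality

**Theorem 4.1 (Q-score matching inequality).** *There are absolute constants $c,C$ with the following property. Let $\kappa\ge1$, and use the schedule (3) with*

$$0<\theta\le\frac cn,\qquad K\ge\frac{C\,n(\kappa+n)}{\theta^2}.$$

*Then in every MDP, for every admissible $\Psi$ and every $\kappa$-regular $\nu$,*

$$J(\nu)-J(\Psi)\le\frac{\mathcal L_\nu(\Psi)+CKe^{-n}}{1-\gamma}. \tag{5}$$

*The same holds if the loss is defined using $G_k^\circ(s,x)=\sigma_k\nabla\bar Q_k(s,x)$ in place of $G_k$.*

Appendices A.2 and A.3 contain the proof. No continuity of the reward, the transitions or the score is assumed. The dimension enters only through $\kappa$.

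**Corollary 4.2 (No spurious stationary points).** *Let $\varepsilon\in(0,1)$. In Theorem 4.1, take $\theta=c/n$ and the smallest permitted $K$.*

*(a) Let $n=C\log\frac{2\kappa}{(1-\gamma)\varepsilon}$, so that $K=O((\kappa+n)n^3)$. Every stationary $\Psi$ satisfies $J(\Psi)\ge J(\nu)-\varepsilon$ for all $\kappa$-regular $\nu$.*

*(b) Suppose there is an optimal deterministic policy with $|a^*(s)|\le\sqrt d$, whose Q-function satisfies*

$$Q^*(s,a)\ge Q^*(s,a^*(s))-M|a-a^*(s)|$$

*for some $M\ge1$. Let $n=C\log\frac{2dM}{(1-\gamma)\varepsilon}$ and $\kappa=2dn$, so that*

$$K=O\Big(d\,\log^4\frac{2dM}{(1-\gamma)\varepsilon}\Big).$$

*Then every stationary $\Psi$ is $\varepsilon$-optimal among all policies.*

By part (a), a stationary policy of depth $\tilde O(\log N)$ is within $\varepsilon$ of best-of-$N$ sampling, perturbed by the small noise of Proposition 2.2(a).

For other schedules, including a constant one, a stationary score competes with all scores that obey a slightly smaller bound.

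**Theorem 4.3 (Sufficiency of alignment, general schedule).** *Suppose $\sigma_k^2\le2\sigma_{k-1}^2$ for all $k$, and $\theta\le c/n$. If $\Psi$ is stationary and $|\Psi'_k|\le(1-Cn\theta)\theta$ for all $k$, then*

$$J(\Psi)\ge J(\Psi')-\frac{CKe^{-n}}{1-\gamma}.$$

Both results are proved in Appendix A.4.

### 4.2 Convergence with an exact critic

Consider the update that moves the score toward its own Q-score at every point:

$$\Psi_k^{j+1}=\Pi\big(\Psi_k^j+G_k^{\Psi^j}\big),\qquad k=1,\dots,K. \tag{6}$$

**Theorem 4.4 (Convergence rate).** *In the setting of Theorem 4.1, start (6) from any admissible score. Then $J(\Psi^j)$ is nondecreasing, and for every $m\ge1$,*

$$J(\nu)-J(\Psi^m)\le\frac{K}{1-\gamma}\Big(\sqrt{2/m}+Ce^{-n}\Big).$$

Under the assumptions of Corollary 4.2(b), it therefore takes $\tilde O\big(d^2/((1-\gamma)^2\varepsilon^2)\big)$ updates to reach a globally $2\varepsilon$-optimal policy. The proof is in Appendix A.5.

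### 4.3 Learning from a replay buffer

Let $\mathcal D$ be a replay distribution that covers the single policy $\nu$, in the sense that $\mu^\nu\le\chi\mathcal D$. Suppose the actor is fitted to a clipped multiple of an estimated Q-score $\hat G$, with gain $\alpha>0$. Define the mean squared errors

$$\varepsilon_{\rm actor}^2=\frac1K\sum_k\mathbb E\,|\Psi_k-\Pi(\alpha\hat G_k)|^2,\qquad \varepsilon_{\rm critic}^2=\frac1K\sum_k\mathbb E\,|\hat G_k-G_k|^2 .$$

Both are evaluated at $(s,x_{k-1}^a)$ with $(s,a)\sim\mathcal D$. These noised replay actions are the points at which QSM is trained.

**Corollary 4.5 (Inexact actor and critic).** *In the setting of Theorem 4.1,*

$$J(\nu)-J(\Psi)\le\frac K{1-\gamma}\Big(\sqrt\chi\,(\varepsilon_{\rm actor}+2\theta\,\varepsilon_{\rm critic})+\frac{\theta^2}{4\alpha}+Ce^{-n}\Big).$$

If the environment can be reset to replay states, the policy can be learned by regression alone. The backward sweep below follows policy search by dynamic programming (Bagnell et al., 2003). Its scores may depend on the environment time $i$.

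> **Algorithm 1: Backward Q-score matching**
>
> Set $H=\lceil n/(1-\gamma)\rceil$, and set $\Psi_{i,k}=0$ for $i\ge H$.
>
> For $i=H-1,\dots,0$, and within each $i$ for $k=K,\dots,1$:
>
> 1. Draw $(s,a)\sim\mathcal D$. Set $x=x^a_{k-1}$ and $x_k=x+\sigma_k\xi$.
> 2. Continue from $(s,x_k)$ at time $i$, using the scores already fixed. Let $R$ be the reward at time $i+j$, where $j\ge0$ is drawn with probability $(1-\gamma)\gamma^j$.
> 3. From independent repetitions, fit $\hat G_{i,k}(s,x)$ to the label $R\xi$ by least squares.
> 4. Set $\Psi_{i,k}=\theta\hat G_{i,k}/|\hat G_{i,k}|$, with value zero where $\hat G_{i,k}=0$.

**Corollary 4.6 (Reduction to regression).** *In the setting of Theorem 4.1, suppose each of the $HK$ fits is within $\zeta$ of its regression function, in $L^2$ of its input distribution. Then the output satisfies*

$$J(\nu)-J(\Psi)\le\frac K{1-\gamma}\Big(2\theta\sqrt{\chi H}\,\zeta+Ce^{-n}\Big).$$

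The algorithm never maximizes a critic over actions or samples from a Boltzmann distribution. Appendix A.5 proves both corollaries.

## 5 Nearly linear depth is necessary

Consider one state, $\gamma=0$, and the reward

$$r(a)=\tfrac14\psi(a_1)+\tfrac34\big(1-2|a-e_2|\big)_+,\qquad \psi(u)=\tfrac12+\tfrac1\pi\arctan u . \tag{7}$$

This reward is 2-Lipschitz and attains its maximum $7/8$ at the unit vector $e_2$, so Corollary 4.2(b) applies to it. We now allow a separate bound $|\Psi_k|\le\theta_k$ at each step.

**Theorem 5.1 (Depth lower bound).** *There is an absolute $c>0$ such that the following holds whenever $B\ge2$ and $K\log(KB)\le cd$. For all noise levels $\sigma_k\in[1/B,B]$ and all bounds $\theta_k\in(0,B]$, the problem (7) has an admissible score $\Psi$ such that:*

1. *$J(\Psi)\le3/8$;*
2. *$J(\Psi')\le J(\Psi)$ for every admissible $\Psi'$ with $\sup_{k,x}|\Psi'_k-\Psi_k|\le1/(2\sqrt K)$.*

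The proof is in Appendix A.6. For constant accuracy and polynomially bounded parameters, the depth needed to exclude bad local maxima therefore lies between $cd/\log d$ and $Cd\log^4d$.

The obstruction is present even when the class contains a good policy. With $K=1$, $\sigma_0=\sigma_1=1/(30\sqrt d)$ and $\theta_1=30\sqrt d$, the constant score $\theta_1e_2$ has return above $3/4$.

Two further one-state examples explain the other features of our model.

**Scores must be bounded.** Let $y$ be any local maximizer of $P_{\sigma_K^2}r$. If scores are unconstrained, then $\Psi_K(x)=(y-x)/\sigma_K$ gives a local maximum of $J$ at every depth, because the last step erases all earlier ones.

**The critic must value partially denoised actions.** Take $r(a)=(1-2|a-e_2|)_+^2$, and match every $\Psi_k$ to a multiple of $\nabla Q_K=\nabla r$. The chain has no drift until it enters the ball $|a-e_2|<\frac12$. By the cap estimate in Appendix A.6 and a union bound, its return is at most $(K+1)e^{-3d/8}$. The implemented algorithm of Psenka et al. uses the critic of the executed action at all noise levels, so our guarantees do not cover that implementation.

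## 6 Conclusion

With bounded scores and nearly linear depth, alignment with the Q-score implies global near-optimality. The misalignment on noised replay actions bounds the remaining gap. Below nearly linear depth, bad local maxima exist even for a Lipschitz reward in a single state. This gives a reason to use many stochastic denoising steps that holds even when the optimal policy is deterministic.

The results have three limits. Stationarity refers to the full class of bounded scores, and a restricted network class is covered only through its loss. The results do not address exploration, since an accurate critic can be exponentially expensive without coverage. Finally, the upper and lower bounds differ by logarithmic factors, and we have not optimized the constants.

## Appendix A. Proofs

The central estimates are Lemmas A.2 and A.3. They measure one step of the learner and one step of the competitor against the same quantity, the mean norm of the critic gradient. Appendix A.6 can be read independently of them.

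### A.1 Proofs of Propositions 2.2 and 3.1

*Proof of Proposition 2.2.* Let $W$ be standard Brownian motion. If its law is tilted by a probability density $f(W_T)$, then $W_1$ has density $P_\tau f$ with respect to $\mathcal N(0,I)$. Conditionally on $W_T$, the path is still a Brownian bridge.

For (a), let $p$ be the density of $b$, and take $f(x)=p(x/\sqrt T)\le N$. Then $W_T$ has the law of $\sqrt T\,b$. Hence $W_1$ has the law of $(b+\sqrt\tau z)/\sqrt T$.

For (b), let $S=1/(1-v)$. Then $S\le2$ and $S-T\ge v-\tau\ge v/2$. The Brownian bridge from $0$ to $Sb$ on $[0,S]$ has law $\mathcal N(b,vI)$ at time 1. On $[0,T]$, its density with respect to Wiener measure is $f_b(W_T)$, where

$$f_b(x)=\Big(\frac S{S-T}\Big)^{d/2}\exp\Big(\frac{S|b|^2}2-\frac{|Sb-x|^2}{2(S-T)}\Big)\le\Big(\frac4v\Big)^{d/2}e^{R^2}.$$

Average $f_b$ over $b$. ∎

*Proof of Proposition 3.1.* Apply (4) to $\Psi^\eta=\Psi+\eta(\Psi'-\Psi)$. Each $\bar Q_k$ has bounded first and second derivatives, by (G3) below. The law of $(s,x_{k-1})$ under $\Psi^\eta$ converges in total variation as $\eta\to0$, because each Gaussian transition does so uniformly. The right derivative at zero is therefore

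$$\frac1{1-\gamma}\sum_k\mathbb E^\Psi\langle\Psi'_k-\Psi_k,G_k\rangle .$$

Its maximum over admissible $\Psi'$ is $(1-\gamma)^{-1}\sum_k\mathbb E^\Psi\ell_k$. This proves the equivalence.

Under $\Psi$, every $x_k$ has an everywhere positive density given $s$. So if $\Psi$ is stationary, then for almost every state under $\mu^\Psi$, each $\ell_k(s,\cdot)$ vanishes Lebesgue-almost everywhere.

Now take any policy whose actions have densities. By induction on time, its state laws are absolutely continuous with respect to those of $\Psi$. The remaining claims follow, because $x_{k-1}$ under $\Psi'$ and $x^a_{k-1}$ both have densities given $s$. ∎

### A.2 Gaussian estimates

Norms $\|\cdot\|_p$ of functions are taken under $\mathcal N(0,I)$. Write $\mathsf T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,\xi)$, and let $f=\sum_jf_j$ be the Hermite decomposition by degree. We use three standard facts.

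**(G1)** $\mathsf T_\rho f=\sum_j\rho^jf_j$. The gradient $\nabla f_j$ lies in the Hermite space of degree $j-1$, and $\mathbb E\langle\nabla f_j,\nabla h_j\rangle=j\,\mathbb E\langle f_j,h_j\rangle$.

**(G2)** By hypercontractivity, $\|f_j\|_2\le(p-1)^{-j/2}\|f\|_p$ for $1<p\le2$, and $\|f_j\|_p\le(p-1)^{j/2}\|f_j\|_2$ for $p\ge2$. These hold for vector-valued $f$ too, since $|\mathsf T_\rho f|\le\mathsf T_\rho|f|$.

**(G3)** For $q:\mathbb R^d\to[0,1]$, the function $P_tq$ is entire. Parseval's identity gives

$$\sum_{j\ge1}\frac{t^j}{j!}|\nabla^jP_tq|^2=P_t(q^2)-(P_tq)^2\le\frac14 .$$

**Lemma A.1.** *Let $Y,Z\ge0$ be random variables with $\|Y\|_p\le M$ for some $p\ge2$, and $Z\le1$. Then $\mathbb E[YZ]\le eM(\mathbb EZ+e^{-p/2})$.*

*Proof.* The event $Y\le eM$ contributes at most $eM\,\mathbb EZ$. Its complement contributes at most $M^p(eM)^{1-p}\le eMe^{-p/2}$. ∎

For the rest of this subsection, fix $q:\mathbb R^d\to[0,1]$ and $m\in\mathbb R^d$. Let $U$ be a standard Gaussian vector independent of $\xi$, and put

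$$g=P_1q,\qquad X=m+U/\sqrt2,\qquad A=\mathbb E|\nabla g(X)|,$$

$$D(x)=\sup_{|v|\le\theta}|\nabla g(x+v)-\nabla g(x)| .$$

By (G3), $|\nabla g|\le\frac12$, $|\nabla^2g|\le1$ and $D\le1$.

**Lemma A.2 (The learner's step).** *There is an absolute $C_0\ge1$ such that, if $L=C_0n$ and $\theta L\le1$, then*

$$\mathbb ED(X)\le2\theta LA+Ce^{-n}. \tag{8}$$

*Moreover, let $|u|,|w|\le\theta$, $G=\nabla g(x+w)$ and $\ell=\theta|G|-\langle u,G\rangle$. Then*

$$\theta|\nabla g(x)|-\ell-3\theta D(x)\ \le\ g(x+u)-g(x)\ \le\ |u|\,|\nabla g(x)|+\theta D(x). \tag{9}$$

*Proof.* **Polynomials.** Every tensor-valued polynomial $p$ of degree at most $N$ satisfies

$$\|\nabla p\|_1\le\sqrt{\pi/2}\;N\,\|p\|_1 . \tag{10}$$

This is the $L^1$ inequality of Eskenazis and Ivanisvili (2020). We recall the rotation argument in order to cover tensor values.

The function $\phi(t)=p(U\cos t+\xi\sin t)$ is a trigonometric polynomial of degree at most $N$. M. Riesz's interpolation formula (Zygmund, 1959, Chapter X) gives $\phi'(0)=\sum_ic_i\phi(\vartheta_i)$. The nodes and weights depend only on $N$, and $\sum_i|c_i|=N$. By rotation invariance, $\mathbb E|\nabla p(U)\xi|\le N\|p\|_1$.

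If $S$ is a matrix with $|S|=1$, then $|S\xi|^2$ is a convex combination of squares of standard Gaussians. Concavity of the square root gives $\mathbb E|S\xi|\ge\sqrt{2/\pi}$. This proves (10).

**Smoothed functions.** Let $F$ be tensor-valued with $|F|\le1$. Put $h=\mathsf T_{1/\sqrt2}F$ and $p=\sum_{j\le N}h_j$. By (G1), both $\|h-p\|_2$ and $\|\nabla(h-p)\|_2$ are at most $(N2^{-N})^{1/2}$. Applying (10) with $N=\lceil Cn\rceil$ gives

$$\|\nabla h\|_1\le Cn\|h\|_1+e^{-n}. \tag{11}$$

**Higher derivatives.** Let $A_j=\mathbb E|\nabla^jg(X)|$ and $B_j=2^{j/2}\sqrt{j!}$. By (G3), the function $F(y)=(\nabla^jP_{1/2}q)(m+y)/B_j$ is bounded by one. For this $F$, we have $h(y)=(\nabla^jg)(m+y/\sqrt2)/B_j$. So (11) gives, for a suitable $C_0$,

$$A_{j+1}\le LA_j+\sqrt2B_je^{-n}.$$

Iterating,

$$A_{j+1}\le L^jA+\sqrt2e^{-n}\sum_{i=1}^jL^{j-i}B_i .$$

Expand $\nabla g$ in its Taylor series and use $j!\ge i!\,(j-i)!$. This yields

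$$\mathbb ED(X)\le\sum_{j\ge1}\frac{\theta^jA_{j+1}}{j!}\le(e^{\theta L}-1)A+\sqrt2\,e^{-n}e^{\theta L}\sum_{i\ge1}\frac{(\sqrt2\,\theta)^i}{\sqrt{i!}} .$$

Since $\theta\le\theta L\le1$, this proves (8).

**The pointwise bounds.** Integration along a segment gives

$$|g(x+u)-g(x)-\langle u,\nabla g(x)\rangle|\le\theta D(x).$$

The upper bound in (9) follows. For the lower bound, use $|G-\nabla g(x)|\le D(x)$ twice:

$$\langle u,\nabla g(x)\rangle\ge\theta|G|-\ell-\theta D(x)\ge\theta|\nabla g(x)|-\ell-2\theta D(x).\qquad∎$$

**Lemma A.3 (The competitor's step).** *Let $\Lambda\ge1$, and let $0\le f\le e^\Lambda$ satisfy $\|f\|_1=1$. For $\rho\in(0,1)$, put $\varphi=\mathsf T_\rho f$ and $b=\rho\sqrt\Lambda$. Then*

$$\|\varphi_j\|_2\le e\,b^j. \tag{12}$$

*Suppose also that $b\sqrt n\le1/50$. Let $\tilde{\mathbb E}$ denote expectation after tilting the law of $(U,\xi)$ by the density $\varphi(U/\sqrt3+\sqrt{2/3}\,\xi)$. Then*

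$$\tilde{\mathbb E}\,[q(X+\xi)-g(X)]\le19\,b\,(A+e^{-n}). \tag{13}$$

*Furthermore, every function $Z:\mathbb R^d\to[0,1]$ satisfies*

$$|\tilde{\mathbb E}Z(X)-\mathbb EZ(X)|\le\tfrac12\big(\mathbb EZ(X)+e^{-n}\big). \tag{14}$$

*Proof.* For $p=1+1/\Lambda$, we have $\|f\|_p^p\le e^{\Lambda(p-1)}=e$. Now (G2) gives (12).

Put $\lambda=1/\sqrt3$, $\hat q(y)=q(m+\sqrt{3/2}\,y)$ and $\hat g(y)=g(m+y/\sqrt2)$. Then $\hat g=\mathsf T_\lambda\hat q$, and the tilted density of $U$ is $\omega=\mathsf T_\lambda\varphi$. By (G1), the left side of (13) equals

$$\mathbb E[\varphi\hat q]-\mathbb E[\omega\hat g]=\sum_{j\ge1}(\lambda^{-j}-\lambda^j)\,\mathbb E[\varphi_j\hat g_j]=\mathbb E\langle V,\nabla\hat g\rangle,$$

where

$$V=\sum_{j\ge1}\frac{\lambda^{-j}-\lambda^j}{j}\,\nabla\varphi_j .$$

By (G1), (G2) and (12),

$$\|V\|_{2n}\le e\sum_{j\ge1}3^{j/2}(2n)^{(j-1)/2}b^j\le2\sqrt3\,e\,b .$$

We have $|\nabla\hat g(U)|=|\nabla g(X)|/\sqrt2$. Lemma A.1 with $p=2n$ therefore gives (13), because $\sqrt6\,e^2<19$.

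In the same way,

$$\|\omega-1\|_{2n}\le e\sum_{j\ge1}(b\sqrt{2n})^j\le2eb\sqrt{2n}\le\frac1{2e}.$$

Lemma A.1 with $Y=|\omega-1|$ gives (14). ∎

### A.3 Proof of Theorem 4.1

If $\kappa>e^n$, then $Ke^{-n}\ge1$ and (5) is trivial. So assume $\kappa\le e^n$. Choose the constants of the theorem so that

$$\theta L\le\frac1{36},\qquad \frac{6n(\kappa+n)}K\le\Big(\frac\theta{76}\Big)^2. \tag{15}$$

**The schedule.** Let $\beta=4n/K$, which is less than $\log2$. For $t(y)=T/(1+e^{-y})$, the logarithms of $t$, $T-t$ and $t'$ are all 1-Lipschitz in $y$. It follows that $\sigma_1^2\le(e^\beta-1)\sigma_0^2$, that $\sigma_k^2\le e^\beta\sigma_{k-1}^2$ for $k\ge2$, and that $T-t_k\ge e^{-\beta}(T-t_{k-1})$. Thus, for all $k\ge1$,

$$\sigma_k^2\le2\sigma_{k-1}^2,\qquad \sigma_k^2\le\beta\,(T-t_{k-1}). \tag{16}$$

**Telescoping along the noised action.** Fix a state $s$ and omit it from the critics. Let $\mathbb E^*$ denote expectation for a Brownian motion $W$ whose law is tilted by $f_s(W_T)$. Then $W_1\sim\nu(\cdot\mid s)$, and given $W_1=a$, the variable $W_{t_k}$ has the law of $x_k^a$. The advantage of $\nu$ over $\Psi$ at $s$ is

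$$\begin{aligned}\mathbb E^*Q_K(W_1)-\mathbb EQ_0(\sigma_0\xi)={}&\big[\mathbb E^*Q_0(W_{t_0})-\mathbb EQ_0(\sigma_0\xi)\big]\\&+\sum_{k=1}^K\mathbb E^*\big[Q_k(W_{t_k})-Q_{k-1}(W_{t_{k-1}})\big].\end{aligned} \tag{17}$$

**The initial term.** The density of $W_{t_0}/\sqrt{t_0}$ with respect to $\mathcal N(0,I)$ is $\mathsf T_\rho f$, where $f(y)=f_s(\sqrt Ty)$ and $\rho^2=t_0/T\le e^{-3n}$. Apply (12) with $\Lambda=\kappa$, so that $b\le e^{-n}$. We obtain $\|\mathsf T_\rho f-1\|_2\le Ce^{-n}$. This bounds the first bracket in (17).

**One denoising step.** We claim that

$$\mathbb E^*\big[Q_k(W_{t_k})-Q_{k-1}(W_{t_{k-1}})-\ell_k(W_{t_{k-1}})\big]\le Ce^{-n}. \tag{18}$$

Let $t_-=t_{k-1}-\sigma_k^2/2$, which is nonnegative by (16), and let $h=P_{T-t_-}f_s$. The tilted probability of the event $h(W_{t_-})<e^{-n}$ is

$$\mathbb E\big[h(W_{t_-})\mathbf 1\{h(W_{t_-})<e^{-n}\}\big]\le e^{-n}.$$

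The integrand in (18) is at most one, so this event contributes at most $e^{-n}$.

Now condition on $W_{t_-}=y_0$, where $h(y_0)\ge e^{-n}$. Use the notation of Appendix A.2 with

$$q(y)=Q_k(\sigma_ky),\qquad m=\frac{y_0}{\sigma_k},\qquad X=\frac{W_{t_{k-1}}}{\sigma_k},\qquad X+\xi=\frac{W_{t_k}}{\sigma_k}.$$

The conditional law of $(U,\xi)$ is the tilted law of Lemma A.3, for

$$f(y)=\frac{f_s(y_0+\sqrt{T-t_-}\,y)}{h(y_0)},\qquad \Lambda=\kappa+n,\qquad \rho^2=\frac{3\sigma_k^2}{2(T-t_-)}\le\frac{6n}K .$$

By (15), $b\le\theta/76$. In particular $b\sqrt n\le1/50$.

By (2), $Q_{k-1}(\sigma_kX)=g(X+u)$, where $u=\Psi_k(\sigma_kX)$. Apply the lower bound in (9), with $w=u$ for $G_k$ and $w=0$ for $G_k^\circ$. The conditional expectation of the integrand in (18) is then at most

$$\tilde{\mathbb E}[q(X+\xi)-g(X)]-\theta\,\tilde{\mathbb E}|\nabla g(X)|+3\theta\,\tilde{\mathbb E}D(X).$$

The first term is bounded by (13). For the other two, (14) and (8) give

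$$\tilde{\mathbb E}|\nabla g(X)|\ge\tfrac12(A-e^{-n}),\qquad \tilde{\mathbb E}D(X)\le3\theta LA+Ce^{-n}.$$

The total is at most

$$\Big(19b-\frac\theta2+9\theta^2L\Big)A+Ce^{-n}.$$

By (15), both $19b$ and $9\theta^2L$ are at most $\theta/4$. The coefficient of $A$ is therefore nonpositive, which proves (18).

**Summing over states.** By the performance difference lemma, $(1-\gamma)(J(\nu)-J(\Psi))$ is the average of (17) over the state marginal of $\mu^\nu$. Inserting (18) and the bound on the initial term gives (5). ∎

### A.4 Proofs of Corollary 4.2 and Theorem 4.3

*Proof of Corollary 4.2.* By Proposition 3.1, the loss in (5) vanishes at a stationary score. Part (a) follows from the choice of $n$.

For (b), let $\nu(\cdot\mid s)=\mathcal N(a^*(s),2e^{-n}I)$. By Proposition 2.2(b), this policy is $2dn$-regular. The performance difference lemma, applied with $Q^*$, gives

$$J^*-J(\nu)\le\frac{M\sqrt{2d}\,e^{-n/2}}{1-\gamma},$$

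where $J^*$ is the optimal return. Adding (5),

$$J^*-J(\Psi)\le\frac{M\sqrt{2d}\,e^{-n/2}+Cdn^4e^{-n}}{1-\gamma}\le\varepsilon .\qquad∎$$

*Proof of Theorem 4.3.* Choose the constants so that $\theta L\le1/8$ and $|\Psi'_k|\le(1-8\theta L)\theta$. Work in units of $\sigma_k$, as above. By the two sides of (9), the $k$-th integrand in (4) is at most

$$\ell_k-8\theta^2L|\nabla g|+4\theta D .$$

Given the state and the earlier steps, $x_{k-1}/\sigma_k$ is Gaussian with covariance $(\sigma_{k-1}/\sigma_k)^2I\succeq I/2$. Its law is therefore a mixture of laws $\mathcal N(m,I/2)$. By (8), the last two terms together have expectation at most $Ce^{-n}$. The first term has expectation zero by Proposition 3.1. Summing over $k$ completes the proof. ∎

### A.5 Proofs of Theorem 4.4 and Corollaries 4.5 and 4.6

*Proof of Theorem 4.4.* Fix $(j,k,s,x)$, and abbreviate $u=\Psi^j_k$, $G=G_k^{\Psi^j}$ and $\ell=\ell_k^j$ at this point. We may assume $\theta\le\frac12$, so that $\ell\le\theta\le\frac12$.

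The updated score $u^+=\Pi(u+G)$ maximizes $\langle G,v-u\rangle-\frac12|v-u|^2$ over $|v|\le\theta$. If $G\ne0$, compare it with the feasible point $v=u+\ell\,(\theta G/|G|-u)$. Since $|\nabla^2g|\le1$,

$$\bar Q_k^j(s,x+\sigma_ku^+)-\bar Q_k^j(s,x+\sigma_ku)\ \ge\ \ell^2-2\theta^2\ell^2\ \ge\ \tfrac12\ell^2 .$$

The same bound is trivial if $G=0$.

Every one-step lookahead thus improves. By the policy improvement theorem, $Q_k^{j+1}\ge Q_k^j$ everywhere and for every $k$. Using (2) again,

$$Q_{k-1}^{j+1}(s,x)-Q_{k-1}^j(s,x)\ge\tfrac12\,\ell_k^j(s,x)^2 .$$

Values lie in $[0,1]$, so $\sum_j\ell_k^j(s,x)^2\le2$ at every point. By Cauchy–Schwarz, $\frac1m\sum_{j<m}\ell_k^j\le\sqrt{2/m}$.

The measure defining $\mathcal L_\nu$ does not depend on $j$. Average (5) over $j<m$, and use $J(\Psi^m)\ge J(\Psi^j)$. ∎

*Proof of Corollary 4.5.* Write $\ell(u,G)=\theta|G|-\langle u,G\rangle$. For $|u|\le\theta$, this function is $2\theta$-Lipschitz in $G$. It is also $|G|$-Lipschitz in $u$.

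The value $\ell(\Pi(\alpha\hat G),\hat G)$ is zero if $\alpha|\hat G|\ge\theta$. Otherwise it equals $\theta|\hat G|-\alpha|\hat G|^2\le\theta^2/(4\alpha)$. Since $|G_k|\le1$,

$$\ell_k\le|\Psi_k-\Pi(\alpha\hat G_k)|+2\theta|\hat G_k-G_k|+\frac{\theta^2}{4\alpha}.$$

Insert this in (5), and use Cauchy–Schwarz together with $\mu^\nu\le\chi\mathcal D$. ∎

*Proof of Corollary 4.6.* Include the time $i$ in the state. By Gaussian integration by parts,

$$\mathbb E[R\xi\mid s,x]=\mathbb E\big[\xi\,Q_{i,k}(s,x+\sigma_k\xi)\big]=G^\circ_{i,k}(s,x).$$

This function depends only on scores fixed before the fit, so it is the Q-score $G^\circ_{i,k}$ of the final policy. The Lipschitz bound above gives $\ell_{i,k}\le2\theta|\hat G_{i,k}-G^\circ_{i,k}|$ for $i<H$.

Let $\mu_i$ be the law of $(s_i,a_i)$ under $\nu$, and let $w_i=(1-\gamma)\gamma^i$. Then $w_i\mu_i\le\chi\mathcal D$ and $\sum_iw_i=1$. Cauchy–Schwarz gives

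$$\sum_{i<H}w_i\,\mathbb E_{\mu_i,z}|\hat G_{i,k}-G^\circ_{i,k}|\le\sqrt{\chi H}\,\zeta .$$

Times $i\ge H$ contribute at most $K\theta\gamma^H\le Ke^{-n}$ to the loss. Apply the second form of Theorem 4.1. ∎

### A.6 Proof of Theorem 5.1

The idea is that the slope in direction $e_1$ hides the peak at $e_2$ wherever the peak's influence on the critic is small. Each step can then amplify that influence by only a polynomial factor.

**A reference policy.** Let $u_k^0=\theta_ke_1$, and let $x_k^0$ be the chain (1) driven by this constant score. Let $Q_k^0$ and $\bar Q_k^0$ be its critics for the reward $\psi(a_1)/4$ alone. They depend only on the first coordinate and are increasing in it.

For $|u|\le\theta_k$, Jensen's inequality applied to $\psi'(y)=1/(\pi(1+y^2))$ gives

$$\partial_1\bar Q_k^0(x+\sigma_ku)\ge\frac1{4\pi S(x)},\qquad S(x)=1+(|\langle x,e_1\rangle|+KB^2)^2+KB^2 .$$

Put $\delta=K^{-1/2}$. Every $u$ with $|u|\le\theta_k$ satisfies $|u-u_k^0|^2\le2\theta_k(\theta_k-\langle u,e_1\rangle)$. If also $|u-u_k^0|\ge\delta/2$, then $\sigma_k(\theta_k-\langle u,e_1\rangle)\ge1/(8KB^2)$. For such $u$,

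$$\bar Q_k^0(x+\sigma_ku)\le\bar Q_k^0(x+\sigma_ku_k^0)-\eta(x),\qquad \eta(x)=\frac1{32\pi KB^2S(x)}. \tag{19}$$

**Constructing a local maximum.** We define $\Psi_K,\dots,\Psi_1$ in this order, maintaining

$$E_k:=Q_k-Q_k^0\in[0,1].$$

This holds for $k=K$. Given $E_k$, put

$$\bar E_k=P_{\sigma_k^2}E_k,\qquad \Delta_k(x)=\max_{|u-u_k^0|\le\delta}\bar E_k(x+\sigma_ku).$$

Choose $\Psi_k(x)$ to be a measurable maximizer of $u\mapsto\bar Q_k(x+\sigma_ku)$ over the following compact set:

- $\{|u|\le\theta_k,\ |u-u_k^0|\le\delta\}$, if $\Delta_k(x)<\eta(x)$;
- $\{|u|\le\theta_k\}$, otherwise.

In the first case, (19) shows that every candidate with $|u-u_k^0|\ge\delta/2$ is strictly worse than $u_k^0$. The maximizer therefore lies within $\delta/2$ of $u_k^0$. So in both cases, $\Psi_k(x)$ is at least as good as every feasible $u$ within distance $\delta/2$ of it. By (4), the resulting score has property 2.

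The point $u_k^0$ is a candidate in both cases, so $E_{k-1}\ge0$. Also $E_{k-1}\le Q_{k-1}\le1$, which closes the induction. In the first case $E_{k-1}\le\Delta_k$, because $u_k^0$ maximizes the reference critic. In the second case $\Delta_k/\eta\ge1$. Since $\eta\le1$, we have everywhere

$$E_{k-1}(x)\le\Delta_k(x)/\eta(x). \tag{20}$$

**Bounding the amplification.** For $|v|\le\delta$, a Gaussian change of measure, Hölder's inequality and $E_k\le1$ give

$$\bar E_k(y+\sigma_kv)=\mathbb E\big[E_k(y+\sigma_k\xi)\,e^{\langle v,\xi\rangle-|v|^2/2}\big]\le e^{K|v|^2/2}\,\bar E_k(y)^{K/(K+1)} .$$

This is the Gaussian case of the Harnack inequality of Wang (1997). It yields

$$\Delta_k(x)\le\sqrt e\;\bar E_k(x+\sigma_ku_k^0)^{K/(K+1)} .$$

Let $m_k=\mathbb EE_k(x_k^0)$. By (20) and Hölder's inequality,

$$m_{k-1}\le\sqrt e\;\big\|1/\eta(x_{k-1}^0)\big\|_{K+1}\;m_k^{K/(K+1)} .$$

The first coordinate of $x^0_{k-1}$ is Gaussian, with mean and variance both in $[0,KB^2]$. Its $L^{2K+2}$ norm is therefore at most $3KB^2$. Hence

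$$m_{k-1}\le(KB)^Cm_k^{K/(K+1)}.$$

Iterating, and using $(K/(K+1))^K\ge1/e$ and $m_K\le1$, we obtain

$$m_0\le(KB)^{CK}\,m_K^{1/e}. \tag{21}$$

**The reference policy misses the peak.** On the unit sphere of $\mathbb R^p$, a cap $\{\langle y,e_2\rangle\ge t\}$ with $0\le t<1$ has normalized measure at most $e^{-pt^2/2}$ (Ball, 1997, Lemma 2.2).

The projection of $x_K^0$ onto $e_1^\perp$ is a centered isotropic Gaussian. If $|x_K^0-e_2|<\frac12$, the direction of this projection has inner product at least $\sqrt3/2$ with $e_2$. Thus $m_K\le e^{-3(d-1)/8}$.

The hypothesis $K\log(KB)\le cd$ forces $d\ge(\log2)/c$. For a sufficiently small absolute $c$, (21) therefore gives $m_0\le1/8$. Finally,

$$J(\Psi)=\mathbb EQ_0^0(x_0)+m_0\le\frac14+\frac18=\frac38 .\qquad∎$$
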